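\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A Short Proof of the Asymptotic Normality and Efficiency Ranking
of Estimated Conditional Quantile Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Guo and Zhu (2020) gave the limit laws of four weighted estimators of a
conditional quantile treatment effect, based on the true, a parametric, a
nonparametric and a semiparametric propensity score, and ranked their
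variances. We prove their four theorems by one argument, for the same
bandwidths and in every dimension. The weighted score is a single
$U$-statistic, an $L^2$ estimate identifies its projection, and the first-order
condition for the intercept gives the limit law. The ranking is Pythagoras'
theorem. We make explicit the regularity conditions that the original leaves
unstated, and we remove one of its side conditions. We also show that with a
higher-order kernel the estimator need not exist, and that a data-driven
restriction on its slope restores the stated conclusions.
\end{abstract}

\section{Introduction}

A treatment may act differently on the two tails of an outcome, and differently
in different subpopulations. Quantile treatment effects describe the first kind
of heterogeneity, and Firpo (2007) estimated them by inverse probability
weighting. Conditioning on a subvector $X_1$ of the confounders $X$ describes
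the second; see Abrevaya, Hsu and Lieli (2015) and Zhou and Zhu (2021) for
average effects. In both settings an estimated propensity score can give a
smaller variance than the true one, as Hirano, Imbens and Ridder (2003) showed
for the unconditional average effect.

Zhou, Guo and Zhu (2020; ZGZ hereafter) combined the two settings in the
conditional quantile treatment effect ($CQTE$). Their estimators $OCQTE$,
$PCQTE$, $NCQTE$ and $SCQTE$ use the true, parametric, nonparametric and
semiparametric score respectively. Their main result, Theorems 2.1--2.4 there,
gives a linear representation and a normal limit for each, and so orders the
asymptotic variances:
\[
NCQTE\preceq SCQTE\preceq PCQTE\cong OCQTE .
\]
Cai, Fang, Lin and Tang (2024) treat a related problem with a series logit
score, but we know no proof of the four theorems other than the original one.
That proof expands the criterion by the identity of Knight (1998) and applies
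the convexity lemma of Pollard (1991). It then bounds a list of remainders for
each estimated score. There are five for $NCQTE$, handled by high-order Taylor
expansions and by quoted results on Nadaraya--Watson weights. $SCQTE$ takes a
second pass through the list and two further lemmas.

The present proof is simpler in the following ways.
\begin{enumerate}
\item All four weighted scores reduce to one $U$-statistic, whose kernel is
centred so that its mean is exactly the population score. This replaces the
lists of remainders.
\item One $L^2$ estimate shows why it matters whether $X_1$ is an argument of
the propensity score. It differentiates neither the outer kernel nor the
conditional means in the influence function. The side condition
$s_2(2-l/r)+l>0$ of their Theorem 2.4 is not needed.
\item The estimator is read off from the first-order condition for the
intercept. No quadratic approximation of the criterion or convexity lemma is
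used.
\item The three variance comparisons become one statement about nested
orthogonal projections.
\end{enumerate}
Beyond textbook probability we use only Hoeffding's projection and Bernstein's
inequality for a bounded $U$-statistic.

Our statement differs from the printed one in two respects. First, ZGZ rely on
some regularity that they do not list; for example, none of their assumptions
makes the propensity score smooth. We list what is needed as Assumption~T.
Second, their theorems are false as printed for kernels of order greater than
two, because the criterion can be unbounded below (Proposition~\ref{prop}). For
kernels that change sign we therefore restrict the slope of the local linear
fit. For nonnegative kernels the estimator is exactly theirs.

The ingredients are classical. Treating a kernel first stage as a $U$-statistic
goes back to Powell, Stock and Stoker (1989); see also Newey (1994). Controlling
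a quantile score on a grid is the method of Bahadur (1966), used for local fits
by Chaudhuri (1991). The bound on the number of zero residuals is from Koenker
and Bassett (1978). The view of the efficiency gain as a projection is that of
Robins, Rotnitzky and Zhao (1994). The limit laws and the ranking are due to
ZGZ.

Section 2 states the results and Section 3 concludes. The proofs follow in the
supplement.

\section{Estimators and their asymptotic properties}

\subsection{Definitions and preparation}

Let $(X_i,D_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, be independent copies of
$(X,D,Y(0),Y(1))$, with $D\in\{0,1\}$. One observes $X$, $D$ and $Y=Y(D)$. The
covariate $X\in\R^k$ has a subvector $X_1\in\R^l$, $1\le l<k$, with density $f$.
Put $p=p(X)=E(D\mid X)$ and $\epsilon=D-p$.

Fix $\tau\in(0,1)$ and an interior point $x_{10}$ of the support of $X_1$. Given
$X_1=x_1$, let $Y(j)$ have distribution function $F_j(\cdot\mid x_1)$, density
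$f_j(\cdot\mid x_1)$ and $\tau$th quantile $q_j(x_1)$. The target is the value
at $x_{10}$ of $\Delta_\tau=q_1-q_0$. Let $s_1\ge2$ be an integer.
\begin{itemize}
\item Assumption 1 (ignorability): $(Y(0),Y(1))\perp D\mid X$, and $c<p<1-c$ for
some $c>0$.
\item Assumption 2 (distribution): The support of $X$ is a product of compact
intervals, on which its density is bounded away from zero and infinity. The
functions $f$ and $q_j$ are $C^{s_1}$ near $x_{10}$. Each $F_j$ is continuous.
Each $f_j$ is bounded, and is positive and $C^1$ near $(q_j(x_{10}),x_{10})$.
\end{itemize}

\subsection{The estimators of $p(X)$}

Write $p_i=p(X_i)$. $OCQTE$ uses $\hat p_i=p_i$, and $PCQTE$ uses a fitted model
$\hat p_i=\pi(X_i,\hat\beta)$. For the other two, suppose that $p$ is a function
of $W=\alpha^\top X$, where the $k\times d$ matrix $\alpha$ has orthonormal
columns, and let
\begin{equation}\label{nw}
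\hat p_i=\frac{\sum_{r\ne i}D_r\,H\{\hat\alpha^\top(X_r-X_i)/h_0\}}
{\sum_{r\ne i}H\{\hat\alpha^\top(X_r-X_i)/h_0\}} .
\end{equation}
$NCQTE$ is the case $\hat\alpha=\alpha=I_k$. In $SCQTE$ the matrix $\hat\alpha$
is estimated, possibly from the same data.

\subsection{Estimation of $\Delta_\tau(x_{10})$}

Put $N=nh^l$, $U=(X_1-x_{10})/h$, $K_i=K(U_i)$ and
$\rho_\tau(y)=y\{\tau-\I(y<0)\}$. With $w_{1i}=D_i/\hat p_i$ and
$w_{0i}=(1-D_i)/(1-\hat p_i)$, the local linear criteria are
\[
G_j(a,b)=\sum_{i=1}^n w_{ji}K_i\,
\rho_\tau\{Y_i-a-b^\top(X_{1i}-x_{10})\},\qquad j=0,1 .
\]
Minimizing $G_j$ gives $(\hat a_j,\hat b_j)$, and
$\hat\Delta_\tau(x_{10})=\hat a_1-\hat a_0$.
\begin{itemize}
\item Assumption 3 (outer kernel): $K$ is continuous and symmetric, $\int K=1$,
$\int|u|^{s_1}|K|<\infty$, and the moments of $K$ of orders $1,\dots,s_1-1$
vanish. Also $h\to0$, $N\to\infty$ and $Nh^{2s_1+2}\to0$.
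\item Assumption 4 (for $PCQTE$): $\sup_x|\pi(x,\hat\beta)-p(x)|=O_p(n^{-1/2})$.
\item Assumption 5 (for the estimator (\ref{nw})): $H$ is $C^1$ with compact
support and $\int H=1$. The density $f_W$ of $W$ is continuous on its support,
and $\hat\alpha-\alpha=O_p(n^{-1/2})$. For some $s\ge d+l$,
\[
\frac{\log n}{nh_0^{d+s}}\to0,\qquad h_0^{2s}h^{-2s-l}\to0,\qquad
nh^{-l}h_0^{2s}\to0 .
\]
\end{itemize}
Assumptions 1--5 are contained in Assumptions 1--9 and $7'$--$10'$ of ZGZ.

\subsection{Asymptotic properties of $\hat\Delta_\tau(x_{10})$}

Let $\tilde q_j(x_1)=q_j(x_{10})+q_j'(x_{10})^\top(x_1-x_{10})$, and define
\begin{gather*}
\eta_j=\frac{\I\{Y(j)\le\tilde q_j(X_1)\}-\tau}{f_j(q_j(x_{10})\mid x_{10})},
\qquad m_j(W)=E(\eta_j\mid W),\\
\psi=\frac{D\eta_1}{p}-\frac{(1-D)\eta_0}{1-p},\qquad
\Pi_W=\Big\{\frac{m_1(W)}{p}+\frac{m_0(W)}{1-p}\Big\}\epsilon .
\end{gather*}
Taking $W=X$ defines $m_j(X)$ and $\Pi_X$. Set $\iota=1$ if the score is
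estimated by (\ref{nw}) and $X_1$ is a linear function of $W$. Set $\iota=0$ in
all other cases. The influence function will be
\[
\phi=\psi-\iota\,\Pi_W .
\]
For the estimator (\ref{nw}), define also the nonrandom functions
\[
\bar f(w)=h_0^{-d}E\,H\{(W-w)/h_0\},\qquad
\bar p(w)=h_0^{-d}E[D\,H\{(W-w)/h_0\}]/\bar f(w).
\]
\begin{itemize}
\item Assumption T (regularity left tacit in ZGZ):

(i) $(1+|u|)K(u)$ is bounded and $\int|u|^3|K|<\infty$.

(ii) Each $f_j$ is $C^{s_1-1}$ near $(q_j(x_{10}),x_{10})$.

(iii) $E(\phi^2\mid X_1)$ is continuous in $X_1$. If $\iota=1$, each $m_j(W)$ is
continuous in $W$.

(iv) For the estimator (\ref{nw}), $p$ is Lipschitz in $W$. For large $n$, also
$\bar f\ge c$ and $|\bar p-p|\le Ch_0^s$ at the values that $W$ takes when
$K(U)\ne0$.
\end{itemize}
Part (i) holds for compactly supported and for Gaussian-based kernels. Part (ii)
adds nothing when $s_1=2$; for larger $s_1$ it justifies the bias calculation in
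the proof of their Theorem 2.1. Part (iii) gives meaning to a conditional
variance at the single point $x_{10}$. It asks less of $m_j$ than their bound on
the term $J_{12}$, which differentiates $m_j/p$ $s$ times.

Part (iv) is the nonrandom content of the uniform rate for $\hat p$ that ZGZ
quote at the start of the proof of their Theorem 2.3. Away from the boundary of
the support it is Taylor's formula, for a kernel of order $s$, $C^s$ functions
$p$ and $f_W$, and $f_W$ bounded below. Near the boundary it is a real
restriction, in their proof as in ours.

\begin{theorem}\label{main}
Let Assumptions 1--3 and T hold, together with Assumption 4 or 5 where it
applies. For $j=0,1$, let $(\hat a_j,\hat b_j)$ be
\begin{itemize}
\item[(a)] any minimizer of $G_j$, if $K\ge0$;
\item[(b)] if $K$ changes sign, any pair such that $\hat a_j$ minimizes
$G_j(\cdot,\hat b_j)$ over $\R$ and $\hat v_j=h\{\hat b_j-q_j'(x_{10})\}$
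satisfies
\begin{equation}\label{slope}
|\hat v_j|\,(h+|\hat v_j|)^{s_1-1}=o_p(N^{-1/2}).
\end{equation}
\end{itemize}
Such pairs exist with probability tending to one. In case (b), one is obtained
by minimizing $G_j$ subject to $|b-\tilde b_j|\le h$, where $\tilde b_j$ is the
slope fitted with $|K|$ in place of $K$. In both cases
\[
\sqrt{nh^l}\,\{\hat\Delta_\tau(x_{10})-\Delta_\tau(x_{10})\}
=-\frac1{\sqrt{nh^l}\,f(x_{10})}\sum_{i=1}^n\phi_iK_i+o_p(1)
\]
and
\[
\sqrt{nh^l}\,\{\hat\Delta_\tau(x_{10})-\Delta_\tau(x_{10})-B_n\}
\stackrel{\mathcal D}{\longrightarrow}
\mathcal N\Big(0,\frac{\|K\|_2^2\,E(\phi^2\mid X_1=x_{10})}{f(x_{10})}\Big).
\]
The bias $B_n=O(h^{s_1})$ is nonrandom and is the same for all four estimators.
If $s_1=2$, then
$B_n=\frac12h^2\int u^\top\Delta_\tau''(x_{10})u\,K(u)\,du+o(h^2)$.
\end{theorem}

Write $E_0$ for expectation given $X_1=x_{10}$, using continuous versions. Put
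$\sigma_O^2=E_0\psi^2$, $\sigma_W^2=E_0(\psi-\Pi_W)^2$ and
$\sigma_X^2=E_0(\psi-\Pi_X)^2$.

\begin{corollary}\label{cor}
Let the assumptions hold for all four estimators. Then
\[
\sigma_X^2=E_0\Big[\{m_1(X)-m_0(X)\}^2+\frac{{\rm Var}(\eta_1\mid X)}{p}
+\frac{{\rm Var}(\eta_0\mid X)}{1-p}\Big].
\]
If $X_1$ is a linear function of $W$, in particular if $W=X$, then
\begin{align*}
\sigma_O^2-\sigma_W^2&=E_0\Big[p(1-p)\Big\{\frac{m_1(W)}p
+\frac{m_0(W)}{1-p}\Big\}^2\Big],\\
\sigma_W^2-\sigma_X^2&=E_0\Big[p(1-p)\Big\{\frac{m_1(X)-m_1(W)}p
+\frac{m_0(X)-m_0(W)}{1-p}\Big\}^2\Big].
\end{align*}
Otherwise $SCQTE\cong OCQTE$. In either case
$NCQTE\preceq SCQTE\preceq PCQTE\cong OCQTE$.
\end{corollary}

\begin{remark}
Theorems 2.1, 2.2 and 2.4(1) of ZGZ are the case $\iota=0$ of
Theorem~\ref{main}. For the last of these, their Assumption 3(i) gives the
distinct coordinates of $(X_1,W)$ a joint density. So a coordinate of $X_1$ that
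is absent from $W$ is not a linear function of $W$. Their Theorems 2.3 and
2.4(2) are the case $\iota=1$. Their Corollary 2.3 follows by letting
$\hat\alpha=\alpha$ select a subvector of $X$. Corollary~\ref{cor} contains
their Theorem 2.4(3) and their Corollaries 2.1 and 2.4.

The term $o(h^2)$ in $B_n$ appears in their proof, though not in their
statement. It can be dropped from the centring if $Nh^4$ is bounded or the
$q_j''$ are Lipschitz.
\end{remark}

\subsection{The role of the sign of the kernel}

A kernel of order $s_1>2$ changes sign, so $G_j$ need not be convex. Moreover
$\int uu^\top K=0$, so the limiting quadratic form used by ZGZ is singular in
the slope. Their argument therefore does not apply to such kernels, and the
statement itself fails.

\begin{proposition}\label{prop}
Let $l=1$, $s_1>2$ and $\hat p_i=p_i$, and let Assumptions 1--3 and T(i) hold.
There is $\tau_0<1$, depending only on $K$, such that $\inf G_1=-\infty$ with
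probability tending to one whenever $\tau\ge\tau_0$. For the Gaussian-based
kernel $K(u)=(3-u^2)e^{-u^2/2}/\sqrt{8\pi}$ one can take $\tau_0=0.97$.
\end{proposition}

\begin{remark}
Some restriction is thus unavoidable in case (b), and (\ref{slope}) is a weak
one. It admits the unrestricted minimizer whenever that exists and has
$\hat v_j=O_p(N^{-1/2})$, the scale on which ZGZ work. If $Nh^{2s_1}\to0$, so
that the bias is negligible, it admits every bounded slope. It is then enough to
minimize over $b$ in any fixed compact set.
\end{remark}

\section{Conclusion}

The four estimators differ, to first order, only in one projection of one
$U$-statistic. That projection is a local average of the kernel-weighted score
given $W$. If $W$ determines $X_1$, the factor $K(U)$ survives the averaging and
the variance falls. If not, the factor is averaged away and the oracle variance
remains. Like ZGZ, we have not treated the additional bias that arises when
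Assumption T(iv) fails at the boundary of the support.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional
average treatment effects. {\it J. Bus. Econom. Statist.} 33, 485--505.
\item Arcones, M. A. (1995). A Bernstein-type inequality for $U$-statistics and
$U$-processes. {\it Statist. Probab. Lett.} 22, 239--247.
\item Bahadur, R. R. (1966). A note on quantiles in large samples. {\it Ann.
Math. Statist.} 37, 577--580.
\item Cai, Z., Fang, Y., Lin, M. and Tang, S. (2024). A nonparametric test of
heterogeneity in conditional quantile treatment effects. {\it Econometric
Theory}, doi:10.1017/S0266466624000045.
\item Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and
their local Bahadur representation. {\it Ann. Statist.} 19, 760--777.
\item Firpo, S. (2007). Efficient semiparametric estimation of quantile
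treatment effects. {\it Econometrica} 75, 259--276.
\item Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of
average treatment effects using the estimated propensity score.
{\it Econometrica} 71, 1161--1189.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. {\it Ann. Math. Statist.} 19, 293--325.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators
under general conditions. {\it Ann. Statist.} 26, 755--770.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles.
{\it Econometrica} 46, 33--50.
\item Newey, W. K. (1994). Kernel estimation of partial means and a general
variance estimator. {\it Econometric Theory} 10, 233--253.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. {\it Econometric Theory} 7, 186--199.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric
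estimation of index coefficients. {\it Econometrica} 57, 1403--1430.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of
regression coefficients when some regressors are not always observed. {\it J.
Amer. Statist. Assoc.} 89, 846--866.
\item Zhou, N., Guo, X. and Zhu, L. (2020). The role of propensity score
structure in asymptotic efficiency of estimated conditional quantile treatment
effect. arXiv:2009.10450. All numbering and comments refer to this version.
\item Zhou, N. and Zhu, L. (2021). On IPW-based estimation of conditional
average treatment effects. {\it J. Statist. Plann. Inference} 215, 1--22.
\end{list}}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Notation}

We treat the arm $j=1$ and drop the subscript from $q_1$, $\tilde q_1$ and
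$\hat v_1$. The other arm follows on replacing $(D,p,\hat p)$ by
$(1-D,1-p,1-\hat p)$, which changes the sign of $\epsilon$. The positive
constants $c$ and $C$ may change from line to line.
\begin{itemize}
\item[(1)] $Z=(X,D,Y(1))$, $R=(1,U^\top)^\top$, $e=Y(1)-\tilde q(X_1)$ and
$\kappa=f(x_{10})f_1(q(x_{10})\mid x_{10})$. In integrals over $u$, $R$ means
$(1,u^\top)^\top$.
\item[(2)] $\theta=(t,v^\top)^\top$, where $t=a-q(x_{10})$ and
$v=h\{b-q'(x_{10})\}$. The residual in $G_1$ is then $e-\theta^\top R$.
\item[(3)] $\mathcal G$ is the set of functions $g$ of $(X,Y(1))$ with
$|g|\le|K(U)||R|$. For these,
\[
\hat Pg=N^{-1}\sum_iD_ig_i/\hat p_i,\qquad Pg=h^{-l}Eg .
\]
\item[(4)] $g_\theta=K(U)R\{\I(e\le\theta^\top R)-\tau\}$. The sample and
population scores are $\hat\Psi(\theta)=\hat Pg_\theta$ and
$\Psi(\theta)=Pg_\theta$. Their first coordinates are $\hat S(\theta)$ and
$S(\theta)$.
\end{itemize}

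We use two standard facts. Let $V=\{n(n-1)\}^{-1}\sum_{i\ne r}\omega(Z_i,Z_r)$
with $\omega$ bounded, and put $\omega_1(z)=E\omega(z,Z)+E\omega(Z,z)$. For a
universal constant $C$ and all $y>0$,
\begin{gather}
E\Big[V-EV-\frac1n\sum_i\{\omega_1(Z_i)-E\omega_1\}\Big]^2
\le\frac{C\|\omega\|_\infty^2}{n^2},\label{hoef}\\
\Pr\Big[|V-EV|>C\Big\{\frac{y\,{\rm Var}\,\omega_1}{n}\Big\}^{1/2}
+\frac{Cy\|\omega\|_\infty}{n}\Big]\le4e^{-y}.\label{bern}
\end{gather}
The first is the projection of Hoeffding (1948); the remainder is an average of
uncorrelated terms, one for each pair. The second is Theorem 2 of Arcones
(1995), applied to the symmetrized kernel.

\section{Proofs}

\subsection{Preliminary of the proofs: one $U$-statistic}

Consider first the estimator (\ref{nw}), and put $\delta=h_0^{s/2}$. For large
$n$, Assumption 5 gives
\begin{equation}\label{rates}
\delta\le h_0=o(h),\qquad \delta^2=o(N^{-1/2}),\qquad
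\frac{nh_0^d\delta^2}{\log n}\to\infty,\qquad
\frac{N^{1/2}h_0^d}{\log N}\to\infty .
\end{equation}
For the last relation, $s\ge d+l$ gives $Nh_0^{2d}\ge nh_0^{d+s}(h/h_0)^l$, and
$h/h_0\ge h^{-l/(2s)}\ge n^c$ by Assumptions 5 and 3. The third relation implies
$n^{-1/2}=o(h_0)$ and $h_0^{-d-1}=O(n)$.

Only indices $i$ with $K_i\ne0$ matter, and the bounds below are uniform over
them. Write $\av{\cdot}$ for the average over $r\ne i$. Put
$H_{ir}(A)=h_0^{-d}H\{A^\top(X_r-X_i)/h_0\}$, $H_{ir}=H_{ir}(\alpha)$,
$\bar p_i=\bar p(W_i)$ and $\bar f_i=\bar f(W_i)$. Then
\begin{equation}\label{ratio}
\hat p_i-\bar p_i=\av{H_{ir}(\hat\alpha)(D_r-\bar p_i)}\big/
\av{H_{ir}(\hat\alpha)} .
\end{equation}
Fix $M$ and let $|A-\alpha|\le Mn^{-1/2}$. Since $X$ is bounded and $H$ is
Lipschitz with compact support,
\[
|H_{ir}|\le CI_{ir},\qquad |H_{ir}(A)-H_{ir}|\le\frac{CI_{ir}}{n^{1/2}h_0},
\qquad I_{ir}:=h_0^{-d}\,\I(|W_r-W_i|\le Ch_0).
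\]
Apply Bernstein's inequality conditionally on $Z_i$, using that $f_W$ is
bounded. The average of any function of $(Z_i,Z_r)$ bounded by $I_{ir}$ is
within $\delta$ of its conditional mean, except with probability
$2\exp(-cnh_0^d\delta^2)$. This is smaller than every power of $n$. Hence, with
probability tending to one,
\begin{gather*}
\av{I_{ir}}=O(1),\qquad \av{H_{ir}}=\bar f_i+O(\delta),\qquad
\av{H_{ir}(D_r-\bar p_i)}=O(\delta),\\
\av{\{H_{ir}(A)-H_{ir}\}\epsilon_r}=O(n^{-1/2}).
\end{gather*}
The last bound uses $\delta\le h_0$. It holds first on a grid of matrices $A$
with mesh $n^{-2}$, and then for all $A$ in the ball, because $H_{ir}(\cdot)$
has Lipschitz constant $O(n)$.

By T(iv), $D_r-\bar p_i=\epsilon_r+O(h_0)$ when $I_{ir}\ne0$. So replacing
$\hat\alpha$ by $\alpha$ in (\ref{ratio}) changes the numerator by
$O_p(n^{-1/2})$ and the denominator by $O_p(n^{-1/2}/h_0)$. Since
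$\bar p_i=p_i+O(\delta^2)$, we get
\[
\hat p_i-p_i=\av{H_{ir}(D_r-\bar p_i)}/\bar f_i+O_p(\delta^2+n^{-1/2})
=O_p(\delta+n^{-1/2}),
\]
and therefore
\begin{equation}\label{lin}
\frac1{\hat p_i}=\frac1{p_i}-\av{\lambda_{ir}}+o_p(N^{-1/2}),\qquad
\lambda_{ir}=\frac{H_{ir}(D_r-\bar p_i)}{p_i^2\bar f_i}.
\end{equation}
For $OCQTE$ and $PCQTE$ the same expansion holds with $\lambda_{ir}=0$. In every
case the $\hat p_i$ are bounded away from zero with probability tending to one,
and we work on that event.

Let $V(g)$ be the $U$-statistic with kernel
$\omega(Z_i,Z_r)=h^{-l}D_ig_i(1/p_i-\lambda_{ir})$. Because
$N^{-1}\sum_i|K_i||R_i|=O_p(1)$, expansion (\ref{lin}) gives
\begin{equation}\label{red}
\sup_{g\in\mathcal G}|\hat Pg-V(g)|=o_p(N^{-1/2}).
\end{equation}
The centring at $\bar p_i$ makes $E(\lambda_{ir}\mid Z_i)=0$. By Assumption 1,
$EV(g)=Pg$ and $\omega_1=h^{-l}(Dg/p-Tg)+Pg$, where
$Tg(Z_r)=E(D_ig_i\lambda_{ir}\mid Z_r)$ has mean zero. For $OCQTE$ and $PCQTE$,
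$Tg=0$. For the estimator (\ref{nw}), put $\Gamma_g(w)=E(g\mid W=w)f_W(w)$.
Since $E(Dg\mid W)=p\,E(g\mid W)$,
\begin{equation}\label{T}
Tg=\int H(z)\,\Big\{\frac{(D-\bar p)\,\Gamma_g}{p\,\bar f}\Big\}(W-h_0z)\,dz .
\end{equation}
Minkowski's inequality and the boundedness of $f_W$ now give
\begin{equation}\label{L2}
E(Tg)^2\le C\int\Gamma_g^2(w)\,dw\le C\,Eg^2 .
\end{equation}
Thus ${\rm Var}\,\omega_1\le Ch^{-l}Pg^2$ in all cases. Also
$\|\omega\|_\infty/n$ is $O(1/N)$ or $O\{1/(Nh_0^d)\}$, and so is
$o(N^{-1/2}/\log N)$ by (\ref{rates}). For $g\in\mathcal G$ and
$y\le(l+2)\log N$, inequality (\ref{bern}) becomes
\begin{equation}\label{conc}
|V(g)-Pg|\le C(y\,Pg^2/N)^{1/2}+o(N^{-1/2})
\quad\mbox{with probability at least }1-4e^{-y},
\end{equation}
where the $o$-term does not depend on $g$ or $y$.

\subsection{Proof of Theorem \ref{main}}

The weights enter through two lemmas, which are proved in the next two
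subsections.

\begin{lemma}\label{L1}
$\displaystyle\frac{\hat S(0)}{\kappa}=\frac1{Nf(x_{10})}\sum_{i=1}^n
K_i\,\frac{D_i\eta_{1i}-\iota\,m_1(W_i)\epsilon_i}{p_i}+o_p(N^{-1/2})$.
\end{lemma}

\begin{lemma}\label{Lu}
Let $\Xi=\hat\Psi-\Psi$. Then $\Xi(0)=O_p(N^{-1/2})$ and, uniformly in
$|\theta|\le1$,
\[
|\Xi(\theta)-\Xi(0)|\le C(|\theta|\log N/N)^{1/2}+o_p(N^{-1/2}).
\]
The same holds with $|K|$ in place of $K$.
\end{lemma}

(1) {\it The population score.} Let $\varpi(x_1,y)=f(x_1)f_1(y\mid x_1)$ and
$\Phi(x_1)=f(x_1)\{F_1(\tilde q(x_1)\mid x_1)-\tau\}$. With $x_1=x_{10}+hu$,
\[
\Psi(\theta)=\int KR\,\Phi(x_1)\,du+\int\!\!\int_0^1KR\,(\theta^\top R)\,
\varpi\{x_1,\tilde q(x_1)+\xi\theta^\top R\}\,d\xi\,du .
\]
Both $\Phi$ and $\varpi$ are bounded, so the local Taylor bounds below hold
globally. Near $x_{10}$,
\[
\Phi=(\tilde q-q)\int_0^1\varpi\{x_1,q+\xi(\tilde q-q)\}\,d\xi .
\]
The integral is $C^{s_1-1}$ and equals $\kappa$ at $x_{10}$. Hence
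$\Phi(x_{10}+z)$ is $O(|z|^2)$, and it is a polynomial with terms of degrees
$2,\dots,s_1-1$ plus $O(|z|^{s_1})$. It follows that
\begin{equation}\label{bias}
\Psi(0)=O(h^2),\qquad S(0)=O(h^{s_1}).
\end{equation}
For $s_1=2$, dominated convergence gives
$-S(0)/\kappa=\frac12h^2\int u^\top q''(x_{10})u\,K\,du+o(h^2)$. The remainder
is $O(h^3)$ if $q''$ is Lipschitz.

In the double integral, $\varpi=\kappa+O\{(h+|\theta|)|R|\}$. So for
$|\theta|\le1$,
\begin{equation}\label{vec}
\Psi(\theta)=\Psi(0)+\kappa\Big(\int KRR^\top du\Big)\theta
+O\{|\theta|(h+|\theta|)\}.
\end{equation}
In the first coordinate, split $\theta^\top R=t+v^\top u$. For the part
containing $v^\top u$, expand $\varpi$ to degree $s_1-2$ about
$(x_{10},q(x_{10}))$. The Taylor polynomial times $v^\top u$ has terms of
degrees $1,\dots,s_1-1$ in $u$, so it integrates to zero against $K$. The
remainder contributes $O\{|v|(h+|\theta|)^{s_1-1}\}$. Therefore
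\begin{equation}\label{int}
S(\theta)=S(0)+\kappa t+O\{|t|(h+|\theta|)+|v|(h+|v|)^{s_1-1}\}.
\end{equation}

(2) {\it The slope.} With $|K|$ in place of $K$, the criterion $G_1/N$ is convex
in $\theta$ and has subgradient $\hat\Psi(\theta)$. The bound $\Psi(0)=O(h^2)$
and (\ref{vec}) did not use the order of the kernel, so they still hold, and
$\int|K|RR^\top du$ is positive definite. On the sphere
$|\theta|=\varrho:=M(h^2+N^{-1/2})$, Lemma~\ref{Lu} gives
\[
\theta^\top\hat\Psi(\theta)\ge\varrho\,\{c\varrho-|\hat\Psi(0)|-o_p(\varrho)\},
\qquad \hat\Psi(0)=O_p(h^2+N^{-1/2}).
\]
For large $M$ the lower bound is positive with probability close to one. The
criterion then increases along every ray beyond the sphere, so minimizers exist
and lie in the ball. Hence $\hat v=O_p(h^2+N^{-1/2})$, both in case (a) and
under the constraint $|b-\tilde b_1|\le h$. Since $Nh^{2s_1+2}\to0$, this
implies (\ref{slope}). The constrained minimum exists because
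$\hat PK(U)\to f(x_{10})>0$ in probability, so that $G_1\to\infty$ as
$|a|\to\infty$, uniformly for bounded $b$. From here on we use only
(\ref{slope}) and minimality in $a$.

(3) {\it The intercept.} At $\hat\theta$, the right derivative of $G_1/N$ in $t$
is $\hat S(\hat\theta)\ge0$, and the left derivative is at most zero. The two
differ only through observations with zero residual. There are almost surely at
most $l+1$ of these, because $(X_1,Y(1))$ has a density. Thus
\begin{equation}\label{foc}
\hat S(\hat\theta)=O_p(1/N).
\end{equation}

To see that $\hat t=o_p(1)$, write $K=K^+-K^-$ and choose constants
$\gamma_n\to0$ with $\Pr(|\hat v|>\gamma_n)\to0$. Bound $\hat v^\top U$ between
$-\gamma_n|U|$ and $\gamma_n|U|$, and apply (\ref{red}) and (\ref{conc}). For
each $t\in[-\infty,\infty]$ this gives, in probability,
\[
\hat P\{K^\pm(U)\,\I(e\le t+\hat v^\top U)\}\to
f(x_{10})F_1(q(x_{10})+t\mid x_{10})\int K^\pm .
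\]
Both sides are monotone in $t$ and the limit is continuous, so the convergence
is uniform in $t$. Now (\ref{foc}) yields
$F_1(q(x_{10})+\hat t\mid x_{10})=\tau+o_p(1)$, and so $\hat t=o_p(1)$.

Combining (\ref{foc}), Lemma~\ref{Lu}, (\ref{int}) and (\ref{slope}),
\[
-\kappa\hat t=\hat S(0)+O\{|\hat t|(h+|\hat\theta|)\}
+O\{(|\hat\theta|\log N/N)^{1/2}\}+o_p(N^{-1/2}).
\]
Since $\hat\theta=o_p(1)$ and $\hat S(0)=O_p(h^{s_1}+N^{-1/2})$, this first
shows that $\hat t=O_p\{h^{s_1}+(\log N/N)^{1/2}\}$. Assumption 3 and
(\ref{slope}) then give $h+|\hat\theta|=O_p(N^{-c})$ and
$h^{s_1}(h+|\hat\theta|)=o_p(N^{-1/2})$. Every error term in the display is
therefore $o_p(N^{-1/2})$, and
\[
\hat t=-\hat S(0)/\kappa+o_p(N^{-1/2}).
\]
Insert Lemma~\ref{L1} and subtract the same formula for the arm $j=0$. This is
the linear representation.

(4) {\it The normal limit.} The variables $\phi_iK_i$ are independent and
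uniformly bounded, and $N\to\infty$. By T(iii),
$h^{-l}{\rm Var}\{\phi K(U)\}\to f(x_{10})\|K\|_2^2\,E(\phi^2\mid X_1=x_{10})$.
Lindeberg's theorem gives the stated limit with
$B_n=-E\{\phi K(U)\}/\{h^lf(x_{10})\}$. Since $E(\epsilon\mid X)=0$, we may
replace $\phi$ by $\psi$ in $B_n$. So $B_n$ is the difference of the values of
$-S(0)/\kappa$ in the two arms, and these were evaluated in step (1).
\hfill$\Box$

\subsection{Proof of Lemma \ref{L1}}

Let $\zeta=\I(e\le0)-\tau$ and $g=K(U)\zeta$. By (\ref{red}) and (\ref{hoef}),
\[
\hat S(0)=N^{-1}\sum_i\{D_ig_i/p_i-Tg(Z_i)\}+o_p(N^{-1/2}).
\]
This settles $OCQTE$ and $PCQTE$. For the estimator (\ref{nw}), put
$\mu(W)=E(\zeta\mid W)$. By Chebyshev's inequality it suffices to show that
\begin{equation}\label{goal}
h^{-l}E\{Tg-\iota K(U)\mu(W)\epsilon/p\}^2\to0,
\end{equation}
because both terms have mean zero. Both are linear in $K$, and by (\ref{L2})
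both have $L^2$ norm at most $Ch^{l/2}\|K\|_2$. After multiplying $K$ by a
continuous cut-off, we may therefore assume that it has compact support.

Suppose $\iota=0$. Some coordinate $X^*$ of $X_1$ is not a linear function of
$W$. Then $(X^*,W)$ is a full-rank linear image of $X$, so it has a bounded
density. The function $g$ vanishes unless $X^*$ lies in an interval of length
$O(h)$, whence $\sup|\Gamma_g|=O(h)$. Also $\int|\Gamma_g|\le E|g|=O(h^l)$. By
(\ref{L2}), $E(Tg)^2=O(h^{l+1})$, which proves (\ref{goal}).

Suppose $\iota=1$. Rotating $\R^d$, and $H$ with it, we may take $W=(X_1,W_2)$.
Split $z=(z_1,z_2)$ accordingly. At $W=(x_{10}+hu,w_2)$, formula (\ref{T}) reads
\[
Tg=\int H(z)\,K\Big(u-\frac{h_0}{h}z_1\Big)
\Big\{\frac{(D-\bar p)\,\mu\,f_W}{p\,\bar f}\Big\}(W-h_0z)\,dz .
\]
This is bounded and vanishes for large $|u|$. The support of $W_2$ is compact
and convex, so almost every $w_2$ is interior to it. Fix such a $w_2$, and fix
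$u$ and $D$. Then $h_0/h\to0$, and in the integrand $f_W/\bar f\to1$ and
$\bar p-p\to0$. So both terms in (\ref{goal}) tend to
$K(u)\{(D-p)\mu/p\}(x_{10},w_2)$. Bounded convergence in $(u,w_2)$ gives
(\ref{goal}), the Jacobian being $h^l$.
\hfill$\Box$

\subsection{Proof of Lemma \ref{Lu}}

The bound on $\Xi(0)$ follows from (\ref{red}) and (\ref{conc}) with $y$ fixed.
Take a $(1/N)$-net of the unit ball with $O(N^{l+1})$ points $\theta'$. If
$|\theta-\theta'|\le1/N$, then
\[
|g_\theta-g_{\theta'}|\le g^*_{\theta'}
:=|K(U)||R|\,\I(|e-\theta'^\top R|\le|R|/N).
\]
Since $f_1$ is bounded, T(i) gives $P|g_{\theta'}-g_0|^2\le C|\theta'|$ and
$Pg^*_{\theta'}+P(g^*_{\theta'})^2\le C/N$. Apply (\ref{conc}) with
$y=(l+2)\log N$ to each $g^*_{\theta'}$ and to each coordinate of
$g_{\theta'}-g_0$. The total failure probability is $O(1/N)$. With (\ref{red}),
this proves the claim on the net. It also gives
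\[
|\Xi(\theta)-\Xi(\theta')|\le\hat Pg^*_{\theta'}+Pg^*_{\theta'}=o_p(N^{-1/2})
\]
uniformly, which extends the claim to the ball. The argument applies unchanged
to $|K|$.
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

We have $E(\psi\epsilon\mid W)=(1-p)m_1(W)+p\,m_0(W)$ and
$E(\epsilon^2\mid W)=p(1-p)$. So
$\Pi_W=\epsilon\,E(\psi\epsilon\mid W)/E(\epsilon^2\mid W)$. Suppose $W$
determines $X_1$. Then, conditionally on $X_1$, $\Pi_W$ is the orthogonal
projection of $\psi$ on the space of variables $\epsilon\,g(W)$. This space lies
inside that of the variables $\epsilon\,g(X)$. Pythagoras' theorem gives
\[
\sigma_O^2=\sigma_W^2+E_0\Pi_W^2,\qquad
\sigma_W^2=\sigma_X^2+E_0(\Pi_X-\Pi_W)^2,
\]
which are the two identities. The formula for $\sigma_X^2$ holds because
\[
\psi-\Pi_X=\{m_1(X)-m_0(X)\}+\frac{D\{\eta_1-m_1(X)\}}p
-\frac{(1-D)\{\eta_0-m_0(X)\}}{1-p}
\]
is a sum of three terms that are orthogonal given $X$. The ranking now follows
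from Theorem~\ref{main}.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

Let $\Lambda(a)=\int(u-a)^+K(u)\,du$ for $a\ge0$. Then
$\int_0^\infty\Lambda=\frac14\int u^2K=0$, while $\Lambda''=K$ does not vanish
identically. So $\Lambda(a)<0$ for some $a>0$, and
\[
\int\rho_\tau(u-a)K(u)\,du=(1-\tau)a+\Lambda(a)<0
\]
for all $\tau$ close enough to one. Since $\rho_\tau$ is continuous and
positively homogeneous,
\[
\lim_{M\to\infty}\frac{G_1(Ma,-M/h)}{MN}
=\frac1N\sum_i\frac{D_i}{p_i}K_i\,\rho_\tau(U_i-a).
\]
By Chebyshev's inequality the right side tends in probability to
$f(x_{10})\{(1-\tau)a+\Lambda(a)\}<0$. For the Gaussian-based kernel,
$\Lambda(1)=e^{-1/2}/\sqrt{8\pi}-\Pr\{\mathcal N(0,1)>1\}<-0.037$, so $a=1$
works for all $\tau\ge0.97$.
\hfill$\Box$

\end{document}
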